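# THE COST OF OVERCOMING GMRES BREAKDOWN FOR CONSISTENT SINGULAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES may fail on a consistent singular system whose matrix has nontrivial Jordan blocks at zero. We study how many matrix-vector products are needed to overcome this without the transpose. The matrices considered are of order $n$ and are similar, with condition number at most a fixed $\kappa>1$, to the direct sum of two matrices. One is a nilpotent Jordan matrix with $m\ge1$ nontrivial blocks. The other is normal, with spectrum in a fixed compact set whose asymptotic convergence factor is $\rho\in(0,1)$. For index two, fixed $m$ and $\alpha>0$, and $n\to\infty$, we prove that the optimal worst-case number of products with which a randomized method reaches the relative residual $n^{-\alpha}$ is $(\alpha+\frac{m+1}{4}+o(1))\log n/\log(1/\rho)$. We also show that adding a small Gaussian vector to each Arnoldi vector makes GMRES breakdown-free with probability one. For every fixed index, this method is asymptotically within a factor of two of the optimum, and it is optimal when $m=1$. Exact arithmetic is assumed.

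**Key words.** GMRES, singular matrix, breakdown, transpose-free method, randomized algorithm, lower bound

**AMS subject classifications.** 65F10, 65F20, 68Q17

**1. Introduction.** Consider a linear system of equations

$$(1.1)\qquad Ax=b,\qquad A\in\mathbb R^{n\times n},\quad 0\ne b\in\mathcal R(A),$$

whose matrix is singular and is available only through products $v\mapsto Av$. We write $\mathcal R(A)$ and $\mathcal N(A)$ for the range and null space, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Arithmetic is exact, and iterations start from zero.

When GMRES [16] is applied to (1.1), the Arnoldi process may terminate before a solution has been found. Following Reichel and Ye [14], we call this a *hard breakdown*. The relevant invariant is

$$m:=\dim\bigl(\mathcal N(A)\cap\mathcal R(A)\bigr),$$

which counts the Jordan blocks at zero of order at least two. Hard breakdown is impossible when $m=0$; see Brown and Walker [2]. When $m\geq1$, a result of Ipsen and Meyer [13] shows that, for almost every $b\in\mathcal R(A)$, the Krylov subspace contains no solution.

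Reichel and Ye proposed to continue after a breakdown with a new vector, for instance a random one. Their computed examples show that convergence can be restored in this way, but they give no convergence estimate. Sugihara and Hayami [22] avoid breakdown with a preconditioner that involves $A^T$. We ask whether a transpose-free method can retain the rate of convergence associated with the nonzero eigenvalues, and how many additional products this takes.

For a compact set $K\subset\mathbb C$, let $\mathcal E_k(K)$ be the infimum of $\max_K|p|$ over real polynomials $p$ of degree at most $k$ with $p(0)=1$. Fix a compact set $E\subset\mathbb C\setminus\{0\}$ that is symmetric about the real axis. By submultiplicativity, its asymptotic convergence factor satisfies

$$\rho:=\lim_{k\to\infty}\mathcal E_k(E)^{1/k}=\inf_k\mathcal E_k(E)^{1/k}.$$

We assume that $0<\rho<1$. For example, $\rho=(\sqrt c-1)/(\sqrt c+1)$ when $E=[1,c]$. Every real polynomial $f$ of degree at most $k$ obeys

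$$(1.2)\qquad |f(0)|\le\rho^{-k}\max_E|f|.$$

Fix also $\kappa>1$. Let $\mathcal A_n(m,\nu)$ consist of the real $n\times n$ matrices

$$A=S\,\mathrm{diag}(J,B)\,S^{-1},\qquad \|S\|\,\|S^{-1}\|\le\kappa .$$

Here $S$ is real, $B$ is real and normal with spectrum in $E$, and $J$ is a nilpotent Jordan matrix. The matrix $J$ has exactly $m$ blocks of orders between $2$ and $\nu$, and any number of blocks of order one. Thus the index of $A$ is at most $\nu$.

A *transpose-free method* receives $b$, evaluates products $Av$ for adaptively and possibly randomly chosen vectors $v$, and returns a vector $x$. Its other computations are unrestricted. Let $Q_n(m,\nu,\alpha)$ be the least number of products with which such a method achieves $\|b-Ax\|\le n^{-\alpha}\|b\|$ with probability at least $1/2$, for every $A\in\mathcal A_n(m,\nu)$ and $b\in\mathcal R(A)$.

Our main result is that, for fixed $m\ge1$ and $\alpha>0$,

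$$(1.3)\qquad Q_n(m,2,\alpha)=\Bigl(\alpha+\frac{m+1}{4}+o(1)\Bigr)\frac{\log n}{\log(1/\rho)},\qquad n\to\infty .$$

The term with $\alpha$ is the cost of GMRES when $m=0$. The rate of convergence therefore survives, and the price of the Jordan blocks is an additive delay.

We also analyze a modification of GMRES that differs from the standard method in one line, has no test for breakdown, and needs no knowledge of $m$, $\nu$, or $E$. For every fixed $\nu$ it reaches the same tolerance, with probability tending to one, within

$$(1.4)\qquad \Bigl(\alpha+\frac m2+o(1)\Bigr)\frac{\log n}{\log(1/\rho)}$$

steps. This is less than twice (1.3), and it equals (1.3) when $m=1$. For $m\geq2$ and $\nu\ge3$ we show only that $Q_n(m,\nu,\alpha)$ lies between (1.3) and (1.4).

The constants can be explained as follows. The useful component of a random vector has relative size $n^{-1/2}$. Amplifying it in $m$ vectors until it dominates leads to $m/2$. However, inner products of such vectors fluctuate by only $n^{-1/2}$ in relative terms, so the useful components can be measured once their relative size is $n^{-1/4}$. Only one linear combination then has to be amplified further.

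Earlier lower bounds for randomized solvers concern nonsingular systems. Dereziński, Epperly, and Meyer [9] and Shamir [18] give bounds in terms of the condition number. Chen et al. [5] show that polynomial approximation on the spectrum determines the transpose-free complexity of normal systems up to a constant factor. The closest analogue of a term $m\log n$ known to us is the order-of-magnitude bound of Simchowitz, El Alaoui, and Recht [21] for symmetric eigenproblems, which also rests on the growth of a determinant. Our reduction to Gaussian starting vectors and our use of a Wishart approximation follow Chewi et al. [7]. Lemma 2.4 is a noisy counterpart of the hidden Wishart argument of Braverman et al. [1].

In exact black box linear algebra, it is known that random preconditioners remove nilpotent blocks [6] and that $m$ governs the block size of Krylov methods [11]. Sifuentes, Gimbutas, and Greengard [20] solve rank-deficient systems by random low-rank corrections. To our knowledge, no matching bounds for the cost of approximately solving singular systems with $m\geq 1$ have been available.

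Section 2 proves the lower bound in (1.3). Section 3 analyzes the modified GMRES method, Section 4 presents a method that attains (1.3), and Section 5 contains two examples.

We write $f\lesssim g$ if $f\le(\log n)^Cg$ for large $n$, where $C$ depends only on fixed parameters. The symbol $\tilde O(g)$ stands for a quantity of norm $\lesssim g$, and "with high probability" means with probability $1-o(1)$. Gaussian vectors and matrices have independent $N(0,1)$ entries. For a Gaussian matrix $G$ of order $r$, any fixed $Y$, and $s,t>0$,

$$(1.5)\qquad \Pr\bigl(\|(Y+sG)^{-1}\|\ge t\bigr)\le\frac{2.35\sqrt r}{st};$$

see [17, Theorem 3.3]. Other notation is local to each section.

**2. A lower bound for transpose-free methods.** This section is devoted to the following result.

**THEOREM 2.1.** *Fix $E$ and $\kappa$ as in Section 1, and fix $m\ge1$, $\nu\ge2$, and $\alpha>0$. As $n\to\infty$,*

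$$Q_n(m,\nu,\alpha)\ge\Bigl(\alpha+\frac{m+1}4-o(1)\Bigr)\frac{\log n}{\log(1/\rho)}.$$

It suffices to take $\nu=2$. Consider a successful method, let it finish by multiplying its output by $A$, and let $k$ be the resulting number of products. We may assume that $k=O(\log n)$ and, by inserting idle products, that $k\to\infty$.

**2.1. Reduction to a Gaussian model.** The set $E$ is infinite because $\rho>0$. Choose $k+1$ points of $E$ that maximize the modulus of the Vandermonde determinant. Their Lagrange polynomials are bounded by one on $E$. Let $\Lambda$ consist of these points, their conjugates, and the origin, and put $M:=|\Lambda|\le2k+3$.

Let $\mathcal P$ be the space of polynomials of degree at most $k$ with coefficients in $\mathbb R^k$. We give it the Euclidean norm defined by

$$|p|^2:=\frac1M\sum_{\lambda\in\Lambda}\|p(\lambda)\|^2 .$$

Then

$$(2.1)\qquad \|p(0)\|\le\sqrt M\,|p|,\qquad \max_{z\in E}\|p(z)\|\le M|p|.$$

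Let $B_1$ be a real normal matrix of order $M$ with spectrum $\Lambda$. Let $u$ be a real unit vector whose components along the orthonormal eigenvectors of $B_1$ all have modulus $M^{-1/2}$. Define

$$X:=\begin{bmatrix}I&\theta uu^T\\0&I\end{bmatrix},\qquad B_0:=X\,\mathrm{diag}(B_1,B_1)\,X^{-1},\qquad J_2:=\begin{bmatrix}0&0\\1&0\end{bmatrix},$$

where $\theta>0$ is a constant so small that $\|X\|\,\|X^{-1}\|=\|X\|^2\le\kappa$.

A method for order $n$ also handles smaller orders by padding with zeros. After decreasing $n$ by less than $2M$, we may thus assume that $n=2m+2MN$ for an integer $N$. Let $A_0$ be block diagonal, with $m$ copies of $J_2$ followed by $N$ copies of $B_0$. Let $b_0$ be the axis vector with index $2m$. Then $A_0\in\mathcal A_n(m,2)$, $b_0\in\mathcal R(A_0)$, and $A_0b_0=0$.

Take independent Gaussian vectors $g_1,\dots,g_k\in\mathbb R^n$. For $p\in\mathcal P$ with components $p^{(i)}$, put

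$$v(p):=\sum_{i=1}^kp^{(i)}(A_0)g_i .$$

**LEMMA 2.2.** *There is a randomized procedure of the following form. Let $\mathcal P_0$ be the space of constant polynomials. At step $t=1,\dots,k$, having seen only the inner products among $b_0$ and the vectors $v(p)$, $p\in\mathcal P_{t-1}$, it selects $p_t\in\mathcal P_{t-1}$ and sets*

$$\mathcal P_t:=\mathcal P_{t-1}+\mathrm{span}\{zp_t\}.$$

*With probability at least $1/2$, the polynomial $q:=zp_k$ satisfies $\|b_0-v(q)\|\le n^{-\alpha}$.*

*Proof.* Apply the given method to $A=UA_0U^T$ and $b=Ub_0$, where $U$ is a Haar distributed orthogonal matrix. We generate $U$ while the method runs, beginning with a uniformly distributed unit vector $b$.

At any time, $U$ has been defined on a subspace $\mathcal K$ that contains $b_0$ and the preimages of all earlier arguments and results of products. Conditionally, $U$ is a uniformly distributed isometry from $\mathcal K^\perp$ onto $(U\mathcal K)^\perp$.

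If the next argument has a component orthogonal to $U\mathcal K$, take as the preimage of its direction the normalized projection onto $\mathcal K^\perp$ of an unused vector $g_i$. If the ensuing product with $A_0$ has a component orthogonal to the enlarged $\mathcal K$, draw the image of its direction uniformly from the unit sphere of $(U\mathcal K)^\perp$. Both choices have the correct conditional distribution.

By induction, the preimage of the $t$th argument is $v(p_t)$ plus a multiple of $b_0$, with $p_t\in\mathcal P_{t-1}$. Its product with $A_0$ is $v(zp_t)$. All coefficients needed in the construction can be computed from the stated inner products. $\square$

We now describe these inner products. Collect the first and the second coordinates of the $g_i$ in the first $m-1$ Jordan blocks in matrices $\Gamma,\Gamma'\in\mathbb R^{(m-1)\times k}$, and set

$$\Xi:=[\Gamma,\Gamma'],\qquad a(p):=\begin{bmatrix}p(0)\\0\end{bmatrix},\qquad c(p):=\begin{bmatrix}p'(0)\\p(0)\end{bmatrix}.$$

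The corresponding coordinates of $v(p)$ are $\Xi a(p)$ and $\Xi c(p)$. These blocks therefore contribute the form

$$\Phi_\Xi(p,\tilde p):=a(p)^T\Xi^T\Xi\,a(\tilde p)+c(p)^T\Xi^T\Xi\,c(\tilde p).$$

We disclose to the procedure the coordinates of the $g_i$ in the $m$th block. They determine the contribution of that block and all inner products with $b_0$. The copies of $B_0$ contribute

$$(2.2)\qquad \mathrm{tr}\bigl(K(p)^TK(\tilde p)W\bigr),\qquad K(p):=[p^{(1)}(B_0),\dots,p^{(k)}(B_0)],$$

where $W$ is an independent Wishart matrix of order $2Mk$ with $N$ degrees of freedom.

Suppose that the procedure succeeds. Coordinate $2m$ of the residual gives $|1-\gamma^Tp_k(0)|\le n^{-\alpha}$, where $\gamma\in\mathbb R^k$ is Gaussian. Also $q'(0)=p_k(0)$ and $\|K(q)\|_F^2\ge2M|q|^2/\kappa^2$. With high probability, $\|\gamma\|\le\frac12\log n$ and $\lambda_{\min}(W)\ge N/2$. Hence, with probability at least $1/2-o(1)$,

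$$(2.3)\qquad \|\Xi c(q)\|\le n^{-\alpha},\qquad \|c(q)\|\ge\frac1{\log n},\qquad |q|\le2\kappa n^{-1/2-\alpha}.$$

A *GOE matrix* is a random symmetric matrix $Z$ with density proportional to $\exp(-\|Z\|_F^2/4)$. We identify symmetric bilinear forms with their matrices in orthonormal bases.

**LEMMA 2.3.** *Let $s:=\theta\sqrt N/\kappa$, and let $Z$ be a GOE form on $\mathcal P$ independent of $\Xi$. There is a procedure that selects $p_1,\dots,p_k$ as in Lemma 2.2, observes only the restrictions to $\mathcal P_0,\mathcal P_1,\dots$ of*

$$\Psi:=\Phi_\Xi+sZ,$$

*and achieves (2.3) with probability at least $1/2-o(1)$.*

*Proof.* Let $Z'$ be a GOE matrix of the same order as $W$. The total variation distance between $W$ and $NI+\sqrt NZ'$ tends to zero when the cube of the order is $o(N)$; see [3]. This condition holds here. We therefore replace $W$ in (2.2), letting the procedure act arbitrarily on data that are not Gram matrices. The term $NI$ contributes a known form.

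Let $(e_a)$ be an orthonormal basis of $\mathcal P$, and let $\Theta$ be a symmetric matrix. The pairing of $\Theta$ with the remaining Gaussian form is $\sqrt N\,\mathrm{tr}(YZ')$, where

$$Y:=\sum_{a,b}\Theta_{ab}K(e_a)^TK(e_b).$$

Its variance is $2N\|Y\|_F^2$. Partition $Y$ into blocks $Y_{ij}$ of order $2M$. The upper right block of $X^TY_{ij}X$ equals

$$\theta\sum_{a,b}\Theta_{ab}\bigl(e_a^{(i)}(B_1)^Tu\bigr)\bigl(e_b^{(j)}(B_1)^Tu\bigr)^T .$$

By the choice of $u$, the stacked vectors $\bigl(e_a^{(i)}(B_1)^Tu\bigr)_{i=1}^k$ are orthonormal. It follows that $\|Y\|_F\ge\theta\|\Theta\|_F/\kappa$.

The covariance of the Gaussian form thus dominates that of $sZ$. The form is therefore distributed as $sZ$ plus an independent Gaussian form. We regard the latter, together with the disclosed coordinates, as internal randomness of the procedure. $\square$

From now on we work in this model and condition on the internal randomness. Note that $s\gtrsim\sqrt n$.

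**2.2. Directions that must be amplified.** Let $C(t):=\sum_ec(e)c(e)^T$, where $e$ runs through an orthonormal basis of $\mathcal P_t$. Extend $C$ to $\tau\in[0,k]$ by linear interpolation. It is nondecreasing in the positive semidefinite order $\preceq$, and its values on $[0,t+1]$ are determined by the observations on $\mathcal P_t$.

Let $\sigma_1(\tau)\ge\sigma_2(\tau)\ge\cdots$ be the square roots of the eigenvalues of $C(\tau)$. Let $T_j(\tau)$ be the span of $j$ leading eigenvectors, chosen measurably and nested in $j$, with $T_0=\{0\}$. Then $\sigma_1(0)=1$ and

$$(2.4)\qquad \mathrm{dist}\bigl(c(p),T_j(\tau)\bigr)\le\sigma_{j+1}(\tau)\,|p|,\qquad p\in\mathcal P_t,\quad t\le\tau.$$

Fix $0<\eta<1/(4m)$ and put $L_j:=n^{1/4-j\eta}$ for $1\le j\le m$. Let $\tau_j$ be the first time at which $\sigma_j(\tau)=L_j$, if there is one. The next lemma says that directions amplified by at most $L_1$ are still essentially unobserved.

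**LEMMA 2.4.** *With high probability, the following holds for all $0\le i<j\le m-1$ such that $\tau_j$ exists and $\sigma_{i+1}(\tau_j)\le L_1$. Let $T:=T_i(\tau_j)$ and $T':=T_j(\tau_j)$, and let $\Pi$ be the orthogonal projector of $\mathbb R^{m-1}$ onto $(\Xi T)^\perp$. Then*

$$(2.5)\qquad \|\Pi\Xi w\|\ge(\log n)^{-2}\|w\|,\qquad w\in T'\cap T^\perp .$$

*Proof.* Fix $i$, $j$, and an integer $t<k$. Let $\Psi_t$ be the matrix of $\Psi$ in the Gram–Schmidt basis of $\mathcal P_t$. It determines whether $\tau_j\in(t,t+1]$ and $\sigma_{i+1}(\tau_j)\le L_1$, and in that case it determines $T$ and $T'$. We consider only such $\Psi_t$.

Each new basis vector depends only on earlier observations, and the GOE is orthogonally invariant. Hence the density of $\Psi_t$ given $\Xi$ is

$$\ell(\Psi_t\mid\Xi)=\mathrm{const}\cdot\exp\bigl(-\|\Psi_t-\Phi_\Xi\|_F^2/(4s^2)\bigr),$$

where $\Phi_\Xi$ is restricted to $\mathcal P_t$ and the constant does not depend on $\Xi$.

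Let $\mathcal G$ be the event that $\|\Xi\|_F\le\log n$ and $\|\Psi_t-\Phi_\Xi\|_F\le s\log^3n$. With high probability it holds for all $t$ simultaneously.

Fix a value of $\Psi_t$, and let $\Xi$ have its prior Gaussian distribution. The matrix $\Xi_1:=(I-\Pi)\Xi$ determines $\Pi$. Given $\Xi_1$, the matrix $\Pi\Xi$ vanishes on $T$ and is a Gaussian map from $T^\perp$ to $(\Xi T)^\perp$. Its restriction to $T'\cap T^\perp$ has size $(m-1-i)\times(j-i)$. By (1.5), applied to a square submatrix, the conditional probability that (2.5) fails is $O((\log n)^{-2})$.

Obtain $\Xi^*$ from $\Xi$ by replacing $\Pi\Xi$ with a conditionally independent copy. Then $\Xi^*$ also has the prior distribution. We have $\Phi_\Xi=\Phi_{\Xi_1}+\Phi_{\Pi\Xi}$, and the last form is positive semidefinite. By (2.1) and $C(t)\preceq C(\tau_j)$, its trace on $\mathcal P_t$ is at most $(M+L_1^2)\|\Pi\Xi\|_F^2$. The same statements hold for $\Xi^*$.

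Consequently, if $\mathcal G$ holds and $\|\Pi\Xi^*\|_F\le\log n$, then

$$\|\Phi_\Xi-\Phi_{\Xi^*}\|_F\lesssim s\,n^{-2\eta},$$

and so $\ell(\Psi_t\mid\Xi)\le2\ell(\Psi_t\mid\Xi^*)$ for large $n$. The condition on $\Xi^*$ has conditional probability at least $1/2$.

Let $\mathcal F$ be the event that (2.5) fails. Using the conditional independence of $\Xi$ and $\Xi^*$ given $\Xi_1$, we obtain

$$\int\mathbb E\bigl[\mathbf 1_{\mathcal F\cap\mathcal G}\,\ell(\Psi_t\mid\Xi)\bigr]d\Psi_t\le4\int\mathbb E\bigl[\Pr(\mathcal F\mid\Xi_1)\,\ell(\Psi_t\mid\Xi^*)\bigr]d\Psi_t=O((\log n)^{-2}).$$

The left-hand side is the probability of $\mathcal F\cap\mathcal G$ for the chosen $i,j,t$. There are $O(\log n)$ such triples. $\square$

**LEMMA 2.5.** *With high probability, (2.3) implies that $\sigma_m(k)>L_m$.*

*Proof.* Assume the conclusion of Lemma 2.4 and $\|\Xi\|_F\le\log n$. For $0\le j\le m-1$, call $(j,\tau)$ *separated* if $\sigma_{j+1}(\tau)\le L_{j+1}$ and either $j=0$ or $\sigma_j(\tau)\ge L_j$. We show by induction on $j$ that every separated pair satisfies

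$$(2.6)\qquad \|\Xi w\|\gtrsim\|w\|,\qquad w\in T_j(\tau).$$

There is nothing to prove for $j=0$. Let $j\ge1$, so that $\tau_j$ exists and $\tau_j\le\tau$. Let $i$ be the least index with $\sigma_{i+1}(\tau_j)\le L_{i+1}$. Then $i<j$, and $(i,\tau_j)$ is separated.

Write $w\in T_j(\tau_j)$ as $w_1+w_2$, with $w_1\in T_i(\tau_j)$ and $w_2\perp T_i(\tau_j)$. By (2.5) and the induction hypothesis,

$$\|w_2\|\lesssim\|\Pi\Xi w\|\le\|\Xi w\|,\qquad \|w_1\|\lesssim\|\Xi w\|+\|\Xi\|\,\|w_2\|\lesssim\|\Xi w\|.$$

Thus the inequality in (2.6) holds on $T_j(\tau_j)$.

Every unit vector $w\in T_j(\tau_j)$ satisfies $L_j^2ww^T\preceq C(\tau_j)\preceq C(\tau)$. Its distance to $T_j(\tau)$ is therefore at most $L_{j+1}/L_j=n^{-\eta}$. The two subspaces have equal dimension, so the same bound holds with their roles exchanged. This proves (2.6).

Now suppose that $\sigma_m(k)\le L_m$, and let $j$ be the least index with $\sigma_{j+1}(k)\le L_{j+1}$. Then $(j,k)$ is separated. By (2.3) and (2.4), the distance from $c(q)$ to $T_j(k)$ is $O(n^{-1/4})$, whereas $\|c(q)\|\ge1/\log n$. This is impossible if $j=0$. If $j\geq1$, then (2.6) gives $\|\Xi c(q)\|\gtrsim1$, which contradicts (2.3). $\square$

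**2.3. The cost of amplification.** The following bound is deterministic. It shows that the costs of amplifying different directions add up, however the procedure mixes its vectors.

**LEMMA 2.6.** *We have $\sigma_1(k)\cdots\sigma_m(k)\lesssim\rho^{-k}$.*

*Proof.* Regard $\mathcal P_t\times\mathcal P_0$ as a space of polynomials with coefficients in $\mathbb R^{2k}$. Every $m\times m$ minor of a matrix with columns in this space has degree at most $t$. This is clear for $t=0$. For $t\geq1$, each column is an element of $\mathcal P_{t-1}\times\mathcal P_0$ plus a multiple of $z(p_t,0)$. In the multilinear expansion of a minor, terms that contain the latter vector twice vanish. Hence the degree bound grows by at most one.

By the singular value decomposition, there are orthonormal $q_1,\dots,q_m\in\mathcal P_k$ and a matrix $R\in\mathbb R^{2k\times m}$ with orthonormal columns such that

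$$\det\bigl(R^T[c(q_1),\dots,c(q_m)]\bigr)=\sigma_1(k)\cdots\sigma_m(k).$$

Put

$$f_i(z):=\begin{bmatrix}(q_i(z)-q_i(0))/z\\ q_i(0)\end{bmatrix},\qquad f:=\det\bigl(R^T[f_1,\dots,f_m]\bigr).$$

The map $p\mapsto(p-p(0))/z$ annihilates constants and sends $zp_t$ to $p_t$. Therefore $f_i\in\mathcal P_k\times\mathcal P_0$, and the Cauchy–Binet formula gives $\deg f\le k$. By (2.1), $\max_E|f|\lesssim1$. Since $f_i(0)=c(q_i)$, the lemma follows from (1.2). $\square$

*Proof of Theorem 2.1.* With positive probability, both (2.3) and $\sigma_m(k)>L_m$ hold. By (2.3), $\sigma_1(k)\ge\|c(q)\|/|q|\gtrsim n^{1/2+\alpha}$. Lemma 2.6 now yields

$$\rho^{-k}\gtrsim n^{1/2+\alpha}L_m^{m-1}=n^{\alpha+(m+1)/4-m(m-1)\eta}.$$

Take logarithms, let $n\to\infty$, and then let $\eta\to0$. $\square$

**3. Perturbed GMRES.** Instead of introducing a random vector when a breakdown is detected, as in [14], we introduce a small one at every step. The result is an instance of flexible GMRES [15]. Below, $V_k=[v_1,\dots,v_k]$ and $Z_k=[z_1,\dots,z_k]$, and $\hat H_k$ is the $(k+1)\times k$ Hessenberg matrix of the coefficients $h_{ij}$.

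ALGORITHM 1 (Perturbed GMRES).

1. **Input:** $A$, $b\ne0$, and $\delta>0$. Set $v_1:=b/\|b\|$.
2. **for** $k:=1,2,\dots$ **do**
3. &emsp; $z_k:=v_k+\delta n^{-1/2}g_k$, where $g_k$ is a new Gaussian vector;
4. &emsp; $w:=Az_k$; $\ h_{ik}:=v_i^Tw$ for $i\le k$; $\ w:=w-\sum_{i\le k}h_{ik}v_i$; $\ h_{k+1,k}:=\|w\|$;
5. &emsp; $x_k:=Z_ky_k$, where $y_k$ minimizes $\bigl\|\,\|b\|e_1-\hat H_ky\bigr\|$;
6. &emsp; **if** $h_{k+1,k}=0$ **then** stop **else** $v_{k+1}:=w/h_{k+1,k}$;
7. **endfor**

If the algorithm stops, later iterates are taken to equal the last one. Two observations underlie the analysis.

- Let $G$ be a Gaussian matrix of order $n$, and put $M:=I+\delta n^{-1/2}G$. In GMRES with right preconditioner $M$, the vector $v_k$ is determined by $Gv_1,\dots,Gv_{k-1}$ and is orthogonal to $v_1,\dots,v_{k-1}$. Hence $Gv_k$ is Gaussian and independent of the past. Algorithm 1 thus has the same distribution as GMRES applied to $AMy=b$, with $x=My$.

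- Let $A\neq0$ have rank $r$, compact singular value decomposition $U\Sigma W^T$, and smallest positive singular value $\sigma$. If $b\in\mathcal R(A)$, then all $v_k$ lie in $\mathcal R(A)$. On this space $AM$ is represented by

$$(3.1)\qquad T:=\Sigma Y,\qquad Y:=W^TU+\delta n^{-1/2}G',$$

where $G':=W^TGU$ is a Gaussian matrix of order $r$.

**THEOREM 3.1.** *Let $A\ne0$, $b\ne0$, and $\delta>0$ be arbitrary. With probability one, Algorithm 1 determines a least-squares solution of $Ax=b$ within $r$ steps and does not stop before doing so. If $b\in\mathcal R(A)$ and $0<\omega<1$, then with probability at least $1-\omega$ all matrices $\hat H_k$ satisfy $\sigma_{\min}(\hat H_k)\ge\omega\delta\sigma/(3n)$.*

*Proof.* Given the past, $Az_k$ has a density on $\mathcal R(A)$. Hence $Az_1,\dots,Az_k$ are almost surely linearly independent for $k\le r$. If $h_{k+1,k}=0$ for such a $k$, these vectors span $\mathcal R(V_k)$, which contains $b$, and so $Ax_k=b$. Otherwise they span $\mathcal R(A)$ at step $r$.

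For a consistent system, $\|\hat H_ky\|=\|AMV_ky\|\ge\sigma\|y\|/\|Y^{-1}\|$. The second assertion follows from (1.5). $\square$

We turn to the rate of convergence. The matrix $W^TU$ has nullity $m$. Let $\gamma$ be its smallest positive singular value, with $\gamma:=1$ if there is none. Let $d\ge m$ be the algebraic multiplicity of zero as an eigenvalue of the restriction of $A$ to $\mathcal R(A)$. The proof below combines the perturbation argument of [19] with the treatment of outlying eigenvalues in [4]. The additional ingredient is a bound for the product of the $d$ eigenvalues that the perturbation moves away from zero.

**THEOREM 3.2.** *Let $A\neq0$ and $0\neq b\in\mathcal R(A)$. Let $\Omega$ be a bounded open set that contains the nonzero eigenvalues of $A$ and has a piecewise smooth boundary of length $\ell$. Let $D$ be an open disk centered at zero with $\overline D\cap\overline\Omega=\emptyset$. Assume that $\|(zI-A)^{-1}\|\le K$ and $|z|\le R$ on $\partial\Omega\cup\partial D$, and that*

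$$0<\delta\le\tfrac16\min\{\gamma,\ 1/(K\|A\|)\}.$$

*Then, for $0<\omega<1$, with probability at least $1-\omega-e^{-n/2}$, the iterates of Algorithm 1 satisfy*

$$(3.2)\qquad \frac{\|b-Ax_k\|}{\|b\|}\le\frac{\ell K}{\pi}\Bigl(\frac{4R}{\gamma\sigma}\Bigr)^d\Bigl(\frac{3\sqrt{mn}}{\omega\delta}\Bigr)^m\mathcal E_{k-d}(\partial\Omega)\qquad\text{for all }k\ge d.$$

*Powers with exponent zero are equal to one.*

*Proof.* With probability at least $1-e^{-n/2}$ we have $\|G\|\le3\sqrt n$; see [8]. Assume this. The matrix $T_0:=\Sigma W^TU$ represents $A$ on the invariant subspace $\mathcal R(A)$, so its resolvent is bounded by $K$ on $\partial\Omega\cup\partial D$.

Since $\|T-T_0\|\le1/(2K)$, every matrix on the segment from $T_0$ to $T$ has resolvent bounded by $2K$ on these curves. Thus $T$ has $d$ eigenvalues $\mu_1,\dots,\mu_d$ in $D$, and all others lie in $\Omega$. Almost surely $T$ is nonsingular.

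For a real polynomial $p$ of degree at most $k-d$ with $p(0)=1$, put

$$\varphi(z):=p(z)\prod_{i=1}^d(1-z/\mu_i).$$

This polynomial is real, and $\varphi(T)$ annihilates the invariant subspace associated with the $\mu_i$. Cauchy's integral formula and the minimal residual property give

$$(3.3)\qquad \frac{\|b-Ax_k\|}{\|b\|}\le\|\varphi(T)\|\le\frac{\ell K}{\pi}\,\frac{(2R)^d}{|\mu_1\cdots\mu_d|}\max_{\partial\Omega}|p|.$$

This settles the case $m=0$, for which $d=0$. Let $m\geq1$. The perturbation of $W^TU$ in (3.1) has norm at most $\gamma/2$, so all but $m$ singular values of $Y^{-1}$ are at most $2/\gamma$. Weyl's product inequality for the eigenvalues and singular values of $T^{-1}$ yields

$$(3.4)\qquad |\mu_1\cdots\mu_d|^{-1}\le\sigma^{-d}(2/\gamma)^{d-m}\|Y^{-1}\|^m .$$

Express $Y$ in the singular vector bases of $W^TU$, and partition it with a trailing block $Y_{22}$ of order $m$. Then $\|Y_{11}^{-1}\|\le2/\gamma$ and $\|Y_{12}\|,\|Y_{21}\|\le\gamma/2$. With $Y_s:=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$, block inversion gives

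$$\|Y^{-1}\|\le2/\gamma+2\|Y_s^{-1}\|.$$

The block $Y_{22}$ is $\delta n^{-1/2}$ times a Gaussian matrix that is independent of the other blocks. By (1.5), outside an event of probability $\omega$, we have $\|Y_s^{-1}\|\le2.35\sqrt{mn}/(\omega\delta)$. Hence $\|Y^{-1}\|\le6\sqrt{mn}/(\omega\delta)$. Substituting this into (3.4) and (3.3), and using $\gamma\le1$, proves (3.2). $\square$

The exponent of $n$ in (3.2) depends only on the number of nontrivial Jordan blocks. It depends neither on their orders nor on the dimension of $\mathcal N(A)$.

**COROLLARY 3.3.** *Fix $E$, $\kappa$, $m$, $\nu$, and $\alpha$ as in Theorem 2.1, and let $\delta=1/\log n$. With high probability, uniformly over $A\in\mathcal A_n(m,\nu)$ and $0\ne b\in\mathcal R(A)$, Algorithm 1 reaches the relative residual $n^{-\alpha}$ within the number of steps (1.4).*

*Proof.* Let $\rho<\rho'<1$. Some real polynomial $p$ of degree at most $j$, with $p(0)=1$, satisfies $|p|<(\rho')^j$ on $E$. The same inequality holds on the closure of a suitable finite union $\Omega$ of disks covering $E$. Taking powers of $p$ gives $\mathcal E_k(\partial\Omega)\le(\rho')^{k-j}$.

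The quantities $K$, $\|A\|$, $1/\sigma$, and $d\le m(\nu-1)$ are bounded independently of $n$. The positive singular values of $A^2=U\Sigma(W^TU)\Sigma W^T$ are bounded away from zero. The smallest of them, if there is one, is at most $\|A\|^2\gamma$. So $1/\gamma$ is bounded as well.

Theorem 3.2 with $\omega=1/\log n$ now gives $\|b-Ax_k\|/\|b\|\lesssim n^{m/2}(\rho')^k$. Let $\rho'\to\rho$. $\square$

**4. An optimal method for index two.** This section completes the proof of (1.3). The method uses knowledge of $E$, $m$, and $\alpha$. Its purpose is to show that Theorem 2.1 is sharp.

Let $A\in\mathcal A_n(m,2)$, $b\in\mathcal R(A)$, and $\|b\|=1$. Fix an integer $h\ge2$, and put

$$\xi:=n^{-1/(4h)},\qquad t_*:=\lceil4h\alpha\rceil+3 .$$

Choose a real polynomial $\varphi$ with $\varphi(0)=1$ and $\max_E|\varphi|\le\xi$, of degree

$$\ell=\Bigl(\frac1{4h}+o(1)\Bigr)\frac{\log n}{\log(1/\rho)},$$

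and let $F:=\varphi(A)$. If $r$ is the residual of $x$, then $Fr$ is the residual of $x+\psi(A)r$, where $\psi(z):=(1-\varphi(z))/z$. Both vectors are obtained with $\ell$ products. Subtracting from a residual a vector with a known preimage under $A$ also gives a residual. We therefore display only residuals.

ALGORITHM 2.

1. Compute $F^jb$ for $j=1,\dots,t_*$, until $\|F^jb\|\ge\xi^{j-3}$. If this never happens, return the iterate with residual $F^{t_*}b$. Otherwise set $f:=F^jb/\|F^jb\|$.
2. $Y:=AF^{h+2}G$, where $G\in\mathbb R^{n\times m}$ is Gaussian.
3. $\hat\tau_0:=\lambda_{\min}\bigl(Y^T(I-ff^T)Y\bigr)$; $\ H:=Y^TY-\hat\tau_0I$; $\ c_0:=H^{-1}Y^Tf$; $\ r_0:=f-Yc_0$.
4. **for** $t:=1,\dots,t_*-j$ **do**
5. &emsp; $w:=Fr_{t-1}$; $\ y:=Y^Tw+\sum_{s=1}^{t-1}\hat\tau_{t-s}c_s$;
6. &emsp; $\hat\tau_t:=(f^Tw-c_0^Ty)/\|c_0\|^2$; $\ c_t:=H^{-1}(y+\hat\tau_tc_0)$; $\ r_t:=w-Yc_t$;
7. **endfor**
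8. Return the iterate with residual $\|F^jb\|\,F^hr_{t_*-j}$.

The columns of $Y$ are still dominated by components associated with nonzero eigenvalues. Up to small errors, these components enter the inner products only through multiples $\tau_tI$ of the identity. Lines 3 and 6 estimate the unknown scalars $\tau_t$ so that they can be removed.

**THEOREM 4.1.** *Fix $E$, $\kappa$, $m\geq1$, $\alpha>0$, and $h\ge2$. With high probability, uniformly over $A\in\mathcal A_n(m,2)$ and unit vectors $b\in\mathcal R(A)$, Algorithm 2 returns an iterate with residual norm at most $n^{-\alpha}$. It evaluates at most*

$$\Bigl(\alpha+\frac{m+1}4+\frac{m+2}{2h}+o(1)\Bigr)\frac{\log n}{\log(1/\rho)}$$

*products. Consequently, (1.3) holds.*

*Proof.* The number of products is at most $\ell\,(t_*+m(h+2)+h)+m$, which gives the stated bound. If the algorithm returns in line 1, the residual norm is below $\xi^{t_*-3}\le n^{-\alpha}$. Assume that it does not.

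Let $P$ be the spectral projector of $A$ for the eigenvalue zero. Since $A^2P=0$, the matrix $F$ is the identity on the $m$-dimensional space $\mathcal R(AP)$. Moreover, $P$ maps $\mathcal R(A)$ into $\mathcal R(AP)$, and $\|F^i(I-P)\|\le\kappa\xi^i$. In particular, $F$ has norm at most $2\kappa$ on $\mathcal R(A)$. The stopping rule in line 1 therefore gives

$$(4.1)\qquad \|(I-P)f\|\le\kappa\xi^3,\qquad \|F^jb\|\le2\kappa\xi^{j-4}.$$

Write $Y=Y_0+Y_1$, where

$$Y_0:=APG,\qquad Y_1:=XG,\qquad X:=AF^{h+2}(I-P).$$

The positive singular values of $AP$ lie in $[1/\kappa,\kappa]$. By (1.5), with high probability $H_0:=Y_0^TY_0$ satisfies $\|H_0\|+\|H_0^{-1}\|\lesssim1$.

For a fixed matrix $Z$, the entries of $G^TZG-\mathrm{tr}(Z)I$ have mean zero and variance at most $2\|Z\|_F^2$. For $Z_i:=(AP+X)^TF^iX$, the identity $\sqrt n\,\xi^{2h}=1$ gives

$$\|Z_i\|_F\lesssim(1+\sqrt n\,\xi^{h+2})\,\xi^{h+2+i}\lesssim\xi^{i+4}.$$

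The matrix $X^TAP$ has rank at most $m$ and norm $\lesssim\xi^4$. Note also that $f$ does not depend on $G$. Put $\tau_i:=\mathrm{tr}(Z_i)$. By Chebyshev's inequality, with high probability, for $0\le i\le t_*$,

$$(4.2)\qquad\begin{aligned}
Y^TF^iY_1&=\tau_iI+\tilde O(\xi^{i+4}), & Y^TY_0&=H_0+\tilde O(\xi^4),\\
Y^TF^i(I-P)f&=\tilde O(\xi^{i+3}), & f^TF^iY_1&=\tilde O(\xi^{i+4}).
\end{aligned}$$

We may also assume that $\|G\|\le3\sqrt n$. The rest of the proof is deterministic.

Write $Pf=Y_0c$. By (4.1) and (4.2),

$$c^TH_0c=1+\tilde O(\xi^3),\qquad Y^Tf=H_0c+\tilde O(\xi^3).$$

In particular, $1\lesssim\|c\|\lesssim1$, and

$$Y^T(I-ff^T)Y=\tau_0I+\Bigl(H_0-\frac{H_0cc^TH_0}{c^TH_0c}\Bigr)+\tilde O(\xi^3).$$

The matrix in parentheses is positive semidefinite and singular. Hence $\hat\tau_0=\tau_0+\tilde O(\xi^3)$, and so

$$(4.3)\qquad H=H_0+\tilde O(\xi^3),\qquad c_0=c+\tilde O(\xi^3),\qquad f^TY_0=c_0^TH+\tilde O(\xi^3).$$

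Let $d_t:=c-\sum_{s=0}^tc_s$. Then

$$(4.4)\qquad r_t=Y_0d_t+F^t(I-P)f-\sum_{s=0}^tF^{t-s}Y_1c_s .$$

We claim that

$$(4.5)\qquad d_t=\tilde O(\xi^{t+3}),\qquad c_t=\tilde O(\xi^t),\qquad \hat\tau_t=\tau_t+\tilde O(\xi^{t+3}).$$

This has been shown for $t=0$. Suppose that it holds for all indices below $t$. Apply $F$ to the representation (4.4) of $r_{t-1}$, and use (4.1)–(4.3). The quantities computed in step $t$ satisfy

$$y=Hd_{t-1}-\tau_tc_0+\tilde O(\xi^{t+3}),\qquad f^Tw=c_0^THd_{t-1}+\tilde O(\xi^{t+3}).$$

Line 6 then gives $\hat\tau_t=\tau_t+\tilde O(\xi^{t+3})$ and $c_t=d_{t-1}+\tilde O(\xi^{t+3})$, which proves (4.5). The number of steps is bounded independently of $n$, so the accumulated factors remain polylogarithmic.

Finally,

$$\|F^{h+t-s}Y_1c_s\|\lesssim\xi^{h+t-s}\cdot\sqrt n\,\xi^{h+2}\cdot\xi^s=\xi^{t+2}.$$

Thus (4.4) and (4.5) yield $\|F^hr_t\|\lesssim\xi^{t+2}$. By (4.1), the returned residual has norm $\lesssim\xi^{t_*-2}\le\xi n^{-\alpha}$, which is below $n^{-\alpha}$ for large $n$.

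Letting $h\to\infty$ after $n\to\infty$, and using Theorem 2.1, proves (1.3). $\square$

**5. Examples.** The first example shows that the logarithmic bounds depend on randomization. For a different problem, that of attaining a small backward error, a separation between deterministic and randomized methods is proved in [10].

*Example 5.1.* Let $\lambda$ be zero or a real point of $E$, and let $\|b\|=1$. Run a deterministic transpose-free method for at most $n-3$ products, answering each argument $v$ with $\lambda(I-bb^T)v$. Choose a unit vector $u$ orthogonal to $b$, to all arguments, and to the output $x$. The matrix

$$A:=\lambda(I-bb^T-uu^T)+bu^T\in\mathcal A_n(1,2)$$

is compatible with all the answers and satisfies $Au=b$. Since $Ax\perp b$, we have $\|b-Ax\|\ge1$. Deterministic methods therefore need at least $n-2$ products on a class for which Algorithm 1 needs $O(\log n)$.

Inconsistent problems are in general intractable without the transpose [9, 12]. When the transpose is available, Theorem 3.2 applies to them as well.

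*Example 5.2.* For any square matrix $A$ and any $b\neq0$, consider

$$\hat A\begin{bmatrix}x\\r\end{bmatrix}=\begin{bmatrix}b\\0\end{bmatrix},\qquad \hat A:=\begin{bmatrix}A&I\\0&A^T\end{bmatrix}.$$

This system is consistent. Its solutions are the least-squares solutions $x$ of $Ax=b$ together with their residuals $r$. We have $\mathcal N(\hat A)=\mathcal N(A)\times\{0\}\subset\mathcal R(\hat A)$, so the invariant $m$ of $\hat A$ equals $\dim\mathcal N(A)$.

The matrices $A$ and $\hat A$ have the same nonzero eigenvalues, and a resolvent bound $K$ for $A$ gives the bound $K+K^2$ for $\hat A$. For sufficiently small $\delta$, Algorithm 1 applied to $\hat A$ thus satisfies (3.2), with the constants of $\hat A$ and the same set $\Omega$ as for $A$. Each step requires one product with $A$ and one with $A^T$. The convergence factor in this bound is governed by the nonzero spectrum of $A$ rather than that of $A^TA$, and range symmetry is not needed. The bound is informative when $\dim\mathcal N(A)$ is small.

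Two questions remain open. We have not determined the exact constant when $m\ge2$ and the index exceeds two. We also have not analyzed the effect of rounding errors on either algorithm.
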